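\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Recovering time from terminal payoffs]{Recovering time from terminal payoffs - markets with monotone quadratic valuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Trybu{\l}a and Zawisza found a saddle point of the monotone mean-variance game in a complete market with a stochastic interest rate. We show that the positivity behind such results forces a dynamic structure on markets which are given without one. A market is here a closed subspace of a separable $L^2$ space which contains a strictly positive payoff and is priced by a strictly positive square integrable density. We prove that least squares valuation is monotone under all beliefs with bounded likelihood ratios if and only if there is a filtration in which the payoffs, in a suitable num\'eraire, are generated by trading in a sequence of martingales that never jump together with unhedgeable risk. If the market has a Brownian model, then the payoffs determine the filtration up to a time change if and only if there is no stochastic interval on which the market is complete or prices are frozen.
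\end{abstract}

\maketitle

\section{Introduction}

The mean-variance criterion of Markowitz \cite{Mar} can rank a smaller payoff above a larger one. Maccheroni et al.\ \cite{MMRT} repaired this by passing to a worst case over probability measures with a quadratic penalty. Trybu{\l}a and Zawisza \cite{TZ} solved the resulting game in a complete market with a stochastic interest rate, and found a saddle point among equivalent measures. When a bond is available, such a saddle point exists exactly if the pricing kernel produced by least squares is strictly positive. Two classical assumptions guarantee this for all beliefs of the investor: completeness of the market and continuity of prices. The second one concerns paths, although the optimization problem sees only terminal payoffs. This raises the question of how much of the dynamics is encoded in the payoffs.

In this work we start without a filtration, a price process or a riskless payoff. We are given a closed subspace of a separable $L^2$ space, which contains a strictly positive payoff such as the terminal value of a bank account, and a strictly positive state price density in $L^2$. Suppose that the least squares kernel is nonnegative under every belief whose density is bounded and bounded away from zero. Our main result, Theorem \ref{main}, constructs a filtration in which the subspace is, after a change of num\'eraire, exactly the space of constants plus stochastic integrals of a sequence of martingales. These martingales never jump together with unhedgeable risk. The converse holds as well. Thus a static sign condition produces time. It follows that in every such market least squares hedging satisfies $L^q$ estimates with universal constants, under the measure attached to the num\'eraire (Corollary \ref{cor:Lq}).

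Theorem \ref{unique} settles uniqueness for markets which have a Brownian model. The payoffs determine the filtration up to a time change if and only if the market is nowhere complete and nowhere frozen. The complete market of \cite{TZ} retains no trace of time. When a second, untraded Brownian motion is added to its Vasicek example, the whole flow of information can be read from the terminal payoffs.

We treat only linear markets, and the reconstructed model may need countably many assets. The main difficulty is to produce any $\sigma$-field at which trading is possible. In Section \ref{sec:dates} we obtain such $\sigma$-fields from the zero sets of pricing densities, and then show that there are enough of them.

Earlier work on monotone preferences in continuous time takes the filtration and the prices as given. For a fixed belief, \v{C}ern\'y \cite{Cer} and Li et al.\ \cite{LLP} showed that the monotone and classical problems agree if and only if the variance-optimal martingale measure is nonnegative. For continuous prices this measure is equivalent by Delbaen and Schachermayer \cite{DS}; see also Trybu{\l}a and Zawisza \cite{TZ2}, Strub and Li \cite{SL} and Hu et al.\ \cite{HSX}. Complete markets are discussed by B\"auerle and Grether \cite{BG}, and independent returns by \v{C}ern\'y et al.\ \cite{CRS}. Our static setting is that of Chamberlain and Rothschild \cite{CR} and Hansen and Richard \cite{HR}. The change of num\'eraire is due to Gouri\'eroux et al.\ \cite{GLP}.

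On a finite probability space the structure we find is the series-parallel one, familiar from Duffin's theorem \cite{Duf} on networks in which the directions of currents do not depend on the resistances. That case is closely tied to the results of \cite{Bry}, \cite{Zas} and \cite{HN}, and we claim no novelty for it. Our proof does not use finite approximations of the market. It is nearer in spirit to the theorems of Douglas \cite{Dou} and And\^o \cite{And}, which recover a conditional expectation from a contractive projection, and of Dor and Odell \cite{DO}, which recovers a martingale from a monotone basis of $L^q$.

\section{General model description}

Let $(\Omega,\F,P)$ be a complete probability space such that $L^2(P)$ is separable and $\F$ is not trivial. All sub-$\sigma$-fields contain the null sets, and all martingales are c\`adl\`ag. A \emph{market} is a closed linear subspace $M\subset L^2(P)$ which contains a strictly positive element, together with a price
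\[
p(X)=\E[\xi X],\qquad \xi\in L^2(P),\quad \xi>0 .
\]
We write $M_x=\{X\in M: p(X)=x\}$. Since the interest rate may be stochastic, we do not assume that the bond $1$ belongs to $M$.

A \emph{weight} is a positive random variable which is bounded and bounded away from zero. A \emph{belief} is a probability measure $P'$ such that $dP'/dP$ is a weight. Its expectation is denoted by $\E'$. Let $R'$ be the element of $M_1$ which minimizes $\E'X^2$, and write $R$ for $R'$ when $P'=P$. Then
\begin{equation}\label{kernel}
p(X)=\E'[R'X]\,/\,\E'[(R')^2],\qquad X\in M.
\end{equation}
For an arbitrary claim $X\in L^2$, the right hand side is the price of its least squares hedge.

\begin{definition}
The market is \emph{monotone} if $R'\geq0$ for every belief $P'$.
\end{definition}

\begin{definition}
Suppose that $R>0$ and put $dQ=R^2\,dP/\E R^2$. A \emph{dynamic model} of the market consists of a right-continuous filtration $(\F_t)_{0\le t\le T}$, with $\F_0$ trivial and $\F_T=\F$, and a sequence $S=(S^i)$ of square integrable $Q$-martingales such that
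\[
M_x=R\,\bigl(x+\G(S)\bigr),\qquad x\in\mathbb{R}.
\]
Here $\G(S)$ is the closed linear span in $L^2(Q)$ of the gains $a(S^i_t-S^i_s)$, where $s\le t$ and $a$ is bounded and $\F_s$-measurable.
\end{definition}

Thus $S$ describes prices in units of the portfolio $R$. The usual $L^2$ markets with continuous prices have this form \cite{GLP}. The map $X\mapsto X/R$ is, up to a constant factor, an isometry of $L^2(P)$ onto $L^2(Q)$, and $p(X)=\E^Q[X/R]$. Hence there is an orthogonal decomposition
\begin{equation}\label{KN}
L^2(Q)=\mathbb{R}\oplus\K\oplus\N,\qquad \K:=M_0/R,
\end{equation}
which does not depend on any model. We call the elements of $\K$ gains and those of $\N$ unhedgeable risks. In a dynamic model we write $X_t=\E^Q[X|\F_t]$. By \cite{KW}, both $\K$ and $\N$ are then stable under integration of bounded predictable processes, and $g_tn_t$ is a $Q$-martingale for $g\in\K$ and $n\in\N$.

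\begin{definition}
A dynamic model is \emph{complete at jumps} if, for all $g\in\K$ and $n\in\N$, the martingales $g_t$ and $n_t$ almost surely have no common jump.
\end{definition}

This holds if $S$ is continuous, and also if $M=L^2(P)$.

\subsection*{Formulation of the problem}

Every market with $R>0$ has a trivial dynamic model, in which nothing is revealed before $T$. We want to know when it has one that is complete at jumps, and when the filtration is determined by the market.

The first question is tied to the game of \cite{TZ}. For a belief $P'$ and $x,y>0$, this game has the objective function
\[
J(X,Y)=-\E'[XY]-y\,\E'Y^2,\qquad X\in M_x,\quad Y\in\mathcal{Q}:=\{Y\in L^2: Y>0,\ \E'Y=1\}.
\]
A saddle point is a pair with $J(X^*,Y)\le J(X^*,Y^*)\le J(X,Y^*)$ for all $X\in M_x$ and $Y\in\mathcal Q$. The corresponding classical and monotone mean-variance functionals are
\[
U(X)=\E'X-\frac{\operatorname{Var}'X}{4y},\qquad V(X)=\inf_{Y\in\mathcal{Q}}\bigl(-J(X,Y)-y\bigr).
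\]

\subsection*{The verification theorem}

\begin{theorem}\label{verification}
A market which has a dynamic model complete at jumps is monotone.
\end{theorem}

\begin{proof}
Let $w$ be a weight and let $X$ minimize $\E^Q[wX^2]$ over $1+\K$. We have to show that $X\ge0$. The variable $Z=wX$ is orthogonal to $\K$, so $Z\in\mathbb{R}+\N$ and
\[
X_tZ_t=\E^Q[wX^2|\F_t].
\]
On $\{X\ne0\}$ the paths of this nonnegative martingale are bounded away from zero. There the paths of $X_t$ and $Z_t$ are bounded away from zero and have the same sign. A change of sign would be a common jump. Since $X_0=1$, we get $X>0$ on $\{X\neq0\}$.
\end{proof}

\subsection*{Solution to the minimax problem}

We need three elementary lemmas. The first holds on any probability space.

\begin{lemma}\label{sign}
Let $L$ be a closed subspace of $L^2$ and let $f\in L^2$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every weight $w$, the minimizer of $\E[wX^2]$ over $f+L$ is nonnegative.
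\item[(b)] For every $X\in f+L$ there is $X'\in f+L$ with $0\le X'\le X^+$.
\end{enumerate}
They imply
\begin{enumerate}
\item[(c)] For every $Y\in L^\perp$ with $\E[fY]>0$ there is $Y'\in L^\perp$ with $0\le Y'\le Y^+$ and $\E[fY']=\E[fY]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying (b) to the unique minimizer gives (a). Assume (a) and fix $X\in f+L$. Let $I$ be the random closed interval with endpoints $0$ and $X$, and let $X_j$ minimize $\E[u^2+j\operatorname{dist}(u,I)^2]$ over $u\in f+L$. Then $X_j+j(X_j-\operatorname{proj}_IX_j)$ is orthogonal to $L$. Since $0\in I$, this variable equals $w_jX_j$ with $1\le w_j\le1+j$. So $X_j$ is the minimizer for the weight $w_j$, and $X_j\ge0$. Moreover
\[
\E X_j^2+j\,\E\operatorname{dist}(X_j,I)^2\le\E X^2 .
\]
Any weak limit point of $(X_j)$ lies in $f+L$, is nonnegative and takes values in $I$. This proves (b).

For (c), let $Y_w$ minimize $\E[wu^2]$ over $u\in Y+(L+\mathbb{R}f)^\perp$. Then $wY_w\in\gamma f+L$ for some $\gamma$, and $\gamma\E[fY]=\E[wY_w^2]>0$. The variable $wY_w/\gamma$ lies in $f+L$, and its product with $1/w$ is orthogonal to $L$. By (a) it is nonnegative. Hence the affine space $Y+(L+\mathbb{R}f)^\perp$ satisfies (a), and (b) for this space gives (c).
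\end{proof}

The next lemma is a static form of the equivalence theorem of \cite{DS}.

\begin{lemma}\label{strict}
In a monotone market $R'>0$ for every belief.
\end{lemma}

\begin{proof}
Under $P'$ the price is represented by $Y=R'/\E'[(R')^2]\ge0$, by $\xi'=\xi\,dP/dP'>0$, and hence by $Z^\varepsilon=(1+\varepsilon)Y-\varepsilon\xi'$ for $\varepsilon>0$. By Lemma \ref{sign}(c) with $L=M_0$ and $f=R'$, it is also represented by some $Y^\varepsilon$ with $0\le Y^\varepsilon\le (Z^\varepsilon)^+$. Put $D=(Z^\varepsilon)^+-Y^\varepsilon$. Then $0\le D\le(1+\varepsilon)Y$ and
\begin{equation}\label{defect}
\E'[XD]=\E'[X(Z^\varepsilon)^-],\qquad X\in M.
\end{equation}
Taking $X=Y$, we obtain, as $\varepsilon\to0$,
\[
\E'D^2\le(1+\varepsilon)\E'[Y(Z^\varepsilon)^-]\le(1+\varepsilon)\varepsilon^2\,\E'\bigl[(\xi')^2\one_{\{0<Y<\varepsilon\xi'\}}\bigr]=o(\varepsilon^2).
\]
Also $(Z^\varepsilon)^-/\varepsilon\to\xi'\one_{\{Y=0\}}$ in $L^2$. So \eqref{defect} yields $\E'[X\xi'\one_{\{Y=0\}}]=0$ for all $X\in M$. It remains to take $X>0$.
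\end{proof}

For a fixed belief and a riskless asset, the computations in the third lemma are known; see \cite{Cer} and \cite{LLP}.

\begin{lemma}\label{game}
The following are equivalent.
\begin{enumerate}
\item[(i)] The game has a saddle point for every belief and all $x,y>0$.
\item[(ii)] $\sup_{M_x}U=\sup_{M_x}V$ for every belief and all $x,y>0$.
\item[(iii)] The market is monotone and $1\in M$.
\end{enumerate}
In this case, with $\kappa=\E'[(Y^*)^2]$, a saddle point and the value are
\begin{equation}\label{saddle}
Y^*=\frac{R'}{\E'R'},\qquad X^*=\frac{x}{p(1)}+2y(\kappa-Y^*),\qquad J(X^*,Y^*)=-\frac{x}{p(1)}-y\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Put $Y^X=1-(X-\E'X)/(2y)$. If $\E'Y=1$, then
\begin{equation}\label{square}
-J(X,Y)-y=U(X)+y\,\E'(Y-Y^X)^2 .
\end{equation}
Hence $V(X)\ge U(X)$, with equality if and only if $Y^X\ge0$.

(i)$\Rightarrow$(ii). Perturb $Y^*$ to $Y^*(1+\varepsilon h)$, where $h$ is bounded and $\E'[Y^*h]=0$. By \eqref{square}, $Y^*-Y^{X^*}$ is constant, and therefore zero. So $V(X)\le-J(X,Y^*)-y\le U(X^*)$ for all $X\in M_x$.

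(ii)$\Rightarrow$(iii). Since $M_0$ is closed and does not contain $1$, standard deviation is an equivalent norm on $M_0$. Let $X^0$ have the least variance in $M_1$, and let $g$ maximize $\E'g-\frac12\operatorname{Var}'g$ over $M_0$. Then $X=xX^0+2yg$ maximizes $U$ over $M_x$. By (ii) we have $V(X)=U(X)$, that is,
\[
1-g+\E'g-\frac{x}{2y}(X^0-\E'X^0)\ge0 .
\]
Letting $x\to\infty$, we see that $X^0$ is constant, so $1\in M$. Letting $x\to0$, we get $1-g+\E'g\ge0$. This is a nonzero element of $M$ which is $P'$-orthogonal to $M_0$ and has a positive price. Hence it is a positive multiple of $R'$.

(iii)$\Rightarrow$(i). Define $X^*$ and $Y^*$ by \eqref{saddle}. Lemma \ref{strict} gives $Y^*\in\mathcal Q$, and \eqref{kernel} gives $p(X)=p(1)\E'[XY^*]$ on $M$. So $X^*\in M_x$ and $J(\cdot,Y^*)$ is constant on $M_x$. Finally $Y^{X^*}=Y^*$, and we apply \eqref{square}.
\end{proof}

\section{Construction of trading dates}\label{sec:dates}

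In this section the market is monotone. By Lemma \ref{strict} we have the decomposition \eqref{KN}. Here and in Section \ref{sec:final}, expectations, norms and orthogonality refer to $Q$. The letters $G$ and $H$ denote $\sigma$-fields, and $X_H=\E[X|H]$. By Lemma \ref{sign} with $f=1$, both $L=\K$ and $L=\N$ have the property
\begin{equation}\label{T}
\text{for every $g\in L$ there is $g'\in L$ with } 0\le1+g'\le(1+g)^+ .
\end{equation}
Nothing else will be used, so every statement remains true when $\K$ and $\N$ are interchanged.

\begin{lemma}\label{bounded}
If a closed subspace $L$ of mean zero variables satisfies \eqref{T}, then its bounded elements are dense in it.
\end{lemma}

\begin{proof}
Let $g\in L$ and $b>0$. Using \eqref{T} twice, with scaling, we find $g',g''\in L$ such that $-b\le g'\le g\vee(-b)$ and $g'\wedge b\le g''\le b$. Let $\bar g=(g\vee(-b))\wedge b$. Since $g$, $g'$ and $g''$ have mean zero,
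\[
\E|g''-\bar g|\le\E(g'-b)^++\E(g+b)^-\le\E(|g|-b)^+ .
\]
Therefore $\|g''-\bar g\|^2\le2b\,\E(|g|-b)^+\le2\E[g^2\one_{\{|g|>b\}}]$. Now let $b\to\infty$.
\end{proof}

\begin{definition}
A $\sigma$-field $H$ is a \emph{trading date}, or briefly a \emph{date}, if $a(g-g_H)\in\K$ for all $g\in\K$ and all bounded $H$-measurable $a$. We then put $\K(H)=\{g\in\K:g_H=0\}$ and $\N(H)=\{n\in\N:n_H=0\}$.
\end{definition}

The trivial $\sigma$-field and $\F$ are dates. We record some simple properties.

\begin{enumerate}
\item[(D1)] Let $H$ be a date. Then $g_H\in\K$ for $g\in\K$. Since $\E[a(n-n_H)g]=\E[na(g-g_H)]=0$ for $n\in\N$, the $\sigma$-field $H$ is also a date for $\N$. Hence
\[
L^2=L^2(H)\oplus\K(H)\oplus\N(H).
\]
The space $\K(H)$ is stable under multiplication by bounded $H$-measurable variables. So $\E[kY|H]=0$ whenever $k\in\K(H)$ and $Y\perp\K(H)$. By Lemma \ref{bounded}, bounded elements are dense in $\K(H)$.
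\item[(D2)] The limit of an increasing or decreasing sequence of dates is a date. Indeed, $a_{H_j}(g-g_{H_j})\to a(g-g_H)$ by martingale convergence.
\item[(D3)] If $H\subset H'$ are dates and $C\in H$, then $\{D\in H':D\cap C\in H\}$ is a date. It coincides with $H$ on $C$ and with $H'$ off $C$.
\item[(D4)] If $H'$ is a date, then $\K\cap L^2(H')$ and $\N\cap L^2(H')$ give a decomposition of $L^2(H')$ as in \eqref{KN}. By conditioning, they satisfy \eqref{T}. Their dates are the original dates contained in $H'$.
\item[(D5)] Let $(e_j)$ be an orthonormal basis of the mean zero variables, and let $c_j>0$ have sum $T$. The function $\vartheta(H)=\sum_jc_j\|(e_j)_H\|^2$ takes values in $[0,T]$, is strictly increasing, and is continuous along monotone sequences. So the supremum and the infimum of a totally ordered family of $\sigma$-fields are limits of monotone sequences from the family. When using Zorn's lemma it is therefore enough to consider sequences.
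\end{enumerate}

\begin{lemma}\label{conditional}
Let $H$ be a date, $0\le x\in L^2(H)$ and $k\in\K(H)$. Then there is $k'\in\K(H)$ with $0\le x+k'\le(x+k)^+$.
\end{lemma}

\begin{proof}
Consider the sets in $H$ on which the inequalities can be achieved by some $k'\in\K(H)$. They include $\{x=0\}$. They are closed under countable unions, because the inequalities force $|k'|\le x+|k|$. So there is a largest such set. Suppose that its complement is not null. Then the complement contains a non-null $C\in H$ on which $x$ and $1/x$ are bounded. By \eqref{T} there is $X\in1+\K$ with $0\le X\le(1+\one_Ck/x)^+$. Since $\E X=1$ and $X\le1$ off $C$, the set $C'=C\cap\{X_H\ge1\}$ is not null. The variable $k'=\one_{C'}x(X-X_H)/X_H$ belongs to $\K(H)$ and satisfies the inequalities on $C'$, a contradiction.
\end{proof}

The next lemma is our source of new dates.

\begin{lemma}\label{newdate}
Let $H$ be a date and let $Y\in L^2$ satisfy $Y\ge0$, $Y\perp\K(H)$ and $Y_H>0$. Then there is a date $H'\supset H$ which contains all measurable subsets of $\{Y>0\}$ and has the following property:
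\begin{equation}\label{maxprinciple}
X\in L^2(H)+\K(H),\quad X\ge0\text{ on }\{Y>0\}\qquad\Longrightarrow\qquad X_{H'}\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $L=\{k\in\K(H):kY=0\}$, with orthogonal projection $\Pi_L$, and let
\[
H'=\{C\in\F:\one_CL\subset L\}=\{C\in\F:\one_CL^\perp\subset L^\perp\}.
\]
This is a $\sigma$-field which contains $H$ and all measurable subsets of $\{Y>0\}$.

\emph{Step 1.} Let $X=x+k$ be as on the left of \eqref{maxprinciple}. Then $xY_H=\E[XY|H]\ge0$, so $x\ge0$. Lemma \ref{conditional} gives $X'\in x+\K(H)$ with $0\le X'\le X^+$. The variable $(X-X')Y$ is nonnegative and has mean zero, so $X'\in X+L$. The same argument applies to every element of $X+L$. Thus the pair $(L,X)$ has all the properties in Lemma \ref{sign}. In particular
\begin{equation}\label{residual}
X-\Pi_LX\ge0 .
\end{equation}
For $X=1$, property (c) shows that the mean zero part of $L^\perp$ satisfies \eqref{T}. By Lemma \ref{bounded}, the nonnegative elements of $L^\perp$ span a dense subspace of $L^\perp$.

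\emph{Step 2.} Let $g\in\K(H)$ be bounded. We show that $f=g-\Pi_Lg$ is $H'$-measurable. Fix a number $c$ with $Q(f=c)=0$ and put $a=f-c\in L^\perp$.

For $z\in L^\perp$, choose by weak compactness $z',z''\in L^\perp$ of maximal mean subject to $0\le z'\le z^+$ and $0\le z''\le z^-$. Put $m=z-z'+z''$, so that $m^+=z^+-z'$ and $m^-=z^--z''$. Neither $m^+$ nor $m^-$ dominates a nonzero nonnegative element of $L^\perp$. By Lemma \ref{sign}(c), $\E[Xm]=0$ for every $X$ as in Step 1. Taking $X=1$ and $X=\|g\|_\infty+g$, and using $m\perp L$, we get
\begin{equation}\label{am}
\E[a(z-z'+z'')]=0 .
\end{equation}
For $z=a$ this reads $\E[a^+(a^+-z')]+\E[a^-(a^--z'')]=0$. Hence $a^+=z'\in L^\perp$.

Now let $0\le v\in L^\perp$ and take $z=ta^+-v$ with $t>0$. The variable $ta^+-z'$ vanishes on $\{a<0\}$ and is at least $(ta^+)\wedge v$. So \eqref{am} gives
\[
\E[a(v-z'')]=\E[a(ta^+-z')]\ge\E\bigl[a^+((ta^+)\wedge v)\bigr],
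\]
and consequently
\[
0\le\E[a^-(v-z'')]\le\E[a^+v]-\E\bigl[a^+((ta^+)\wedge v)\bigr]\longrightarrow0\qquad\text{as }t\to\infty .
\]
Since also $0\le z''\le(v-ta^+)^+$, we have $z''\to v\one_{\{a<0\}}$ in probability and in $L^2$. Thus $v\one_{\{f<c\}}\in L^\perp$. By Step 1, $\{f<c\}\in H'$. This holds for a dense set of numbers $c$, so $f$ is $H'$-measurable.

\emph{Step 3.} By density, $k-\Pi_Lk$ is $H'$-measurable for every $k\in\K(H)$. For $l\in L$ we have $l_{H'}=0$, because $\one_Cl\in\K$ has mean zero for $C\in H'$. Hence $g-g_{H'}=\Pi_L(g-g_H)\in L$ for every $g\in\K$. Since $L$ is stable under bounded $H'$-measurable multipliers, $H'$ is a date. Finally, $X_{H'}=X-\Pi_LX$ for $X\in L^2(H)+\K(H)$, so \eqref{residual} gives \eqref{maxprinciple}.
\end{proof}

We say that a date $H$ is \emph{final} on a set $C\in H$ if all measurable subsets of $C$ belong to $H$. Then $X=X_H$ on $C$ for every integrable $X$. The next lemma replaces the formula $\E[Zg^2]=\E\int Z_{t-}\,d\langle g\rangle_t$, which is not yet available. Its proof uses the submartingale property of the subreplication price, an idea from \cite{EKQ}.

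\begin{lemma}\label{positivity}
Let $G$ be a date and let $Z\in L^2$ be orthogonal to $\K$. Suppose that every date $H\supset G$ is final on $\{Z_H<1\}$. Then $\E[Zg^2]\ge0$ for every bounded $g\in\K(G)$.
\end{lemma}

\begin{proof}
For a date $H\supset G$ define
\[
v^H=\operatorname*{ess\,sup}\{x\in L^2(H):\ x+k\le g^2\text{ for some }k\in\K(H)\}.
\]
Since $g_H^2+2g_H(g-g_H)\le g^2$, we have $g_H^2\le v^H\le\E[g^2|H]$. The two bounds coincide on $\{Z_H<1\}$. Hence
\begin{equation}\label{compare}
\E[Zu]\le\E[Zv^H]\qquad\text{if $u$ is $H$-measurable and } g_H^2\le u\le v^H .
\end{equation}
In particular $\E[Zv^G]\ge0$. If $H\subset H'$ are dates and $x+k\le g^2$ as above, then $x+k_{H'}\le v^{H'}$. Therefore $v^H\le\E[v^{H'}|H]$.

Fix $\varepsilon>0$ and put
\[
\Phi(H)=\E[Zv^H]+\frac{\varepsilon}{4}\|Z_H\|^2 .
\]
If dates $H_j\supset G$ increase to $H$, then the bounded submartingale $v^{H_j}$ converges to some $u$ with $g_H^2\le u\le v^H$. By \eqref{compare}, $\Phi(H)\ge\lim_j\Phi(H_j)$. So among the dates $H\supset G$ with $\Phi(H)\ge0$ there is a maximal one, which we now denote by $H$. We shall prove that $H=\F$. This gives $\E[Zg^2]+\varepsilon\|Z\|^2/4\ge0$, and the lemma follows as $\varepsilon\to0$.

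Let $x=v^H+\varepsilon$ and minimize $\|(X-g^2)^+\|^2$ over $X\in x+\K(H)$. By Lemma \ref{conditional} there is a nonnegative minimizing sequence. It is bounded in $L^2$, so a minimizer $X$ exists. The first order condition says that
\[
Y:=(X-g^2)^+\perp\K(H).
\]
On $C=\{Y_H=0\}$ we have $X\le g^2$. So $\one_CX\le g^2$, which gives $\one_Cx\le v^H$. Hence $C$ is null. The definition of $v^H$ and (D1) give $\E[Yg^2|H]\ge v^HY_H$, and so
\[
\E[Y^2|H]=\E[Y(X-g^2)|H]\le(x-v^H)Y_H=\varepsilon Y_H .
\]
It follows that $Y_H\le\varepsilon$ and $\E[(Y-Y_H)^2|H]\le\varepsilon(\varepsilon-Y_H)$. On $\{Z_H<1\}$ we have $X=x$ and $v^H=g^2$, so $Y_H=\varepsilon$ there. Therefore
\begin{equation}\label{gain}
\E[Z_H(\varepsilon-Y_H)]\ge\varepsilon^{-1}\|Y-Y_H\|^2 .
\end{equation}

Let $H'$ be the date given by Lemma \ref{newdate}. It is final on $\{Y>0\}$, so $Y$ is $H'$-measurable. Apply \eqref{maxprinciple} to $X-2cg+c^2$ for all rational $c$. This gives $X_{H'}\ge g_{H'}^2$. Put $u=X_{H'}-Y$. On $\{Y>0\}$ we have $u=g^2=g_{H'}^2=v^{H'}$. On $\{Y=0\}$ we have $u=X_{H'}\le v^{H'}$, because $\one_{\{Y=0\}}X\le g^2$. Thus \eqref{compare} applies to $u$ and $H'$. Since $X_{H'}-x\in\K$, we obtain
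\begin{align*}
\E[Zv^{H'}]&\ge\E[Zx]-\E[ZY]\\
&=\E[Zv^H]+\E[Z_H(\varepsilon-Y_H)]-\E[(Z_{H'}-Z_H)(Y-Y_H)].
\end{align*}
Together with \eqref{gain}, this yields
\[
\Phi(H')-\Phi(H)\ge\frac1\varepsilon\Bigl\|Y-Y_H-\frac\varepsilon2(Z_{H'}-Z_H)\Bigr\|^2\ge0 .
\]
By maximality $H'=H$. Then $Y=Y_H>0$, so $H$ is final on $\Omega$, that is, $H=\F$.
\end{proof}

We can now separate the moves of gains from the moves of unhedgeable risks.

\begin{lemma}\label{refine}
Let $G\subset G'$ be dates, let $g^1,\dots,g^m\in\K$ and $n^1,\dots,n^m\in\N$ be bounded, and let $\varepsilon>0$. Then there are dates $G=H_0\subset H_1\subset\dots\subset H_J=G'$ such that
\[
\sum_{j=1}^J\bigl\|(g_{H_j}-g_{H_{j-1}})(n_{H_j}-n_{H_{j-1}})\bigr\|^2<\varepsilon
\]
for all $g\in\{g^1,\dots,g^m\}$ and $n\in\{n^1,\dots,n^m\}$.
\end{lemma}

\begin{proof}
Let $\zeta=(g^1,\dots,g^m,n^1,\dots,n^m)$, let $|\cdot|$ be the maximum norm, and fix $\delta>0$. We first build a substitute for an exit time. Consider the dates $H$ with $G\subset H\subset G'$ and
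\begin{equation}\label{exit}
\zeta_H=\zeta_{G'}\quad\text{on}\quad\{|\zeta_H-\zeta_G|<\delta\}.
\end{equation}
This family contains $G'$. By backward martingale convergence it is closed under decreasing sequences. Let $H_1$ be a minimal element.

Let $H$ be any date with $G\subset H\subset H_1$, and put $C=\{|\zeta_H-\zeta_G|\ge\delta\}$. The date in (D3) which coincides with $H$ on $C$ and with $H_1$ off $C$ satisfies \eqref{exit}. So it equals $H_1$. In other words, on the space $(\Omega,H_1,Q)$ the date $H$ is final on $C$.

Write $\Delta g=g_{H_1}-g_G$ and $\Delta n=n_{H_1}-n_G$. By (D4) and the last paragraph, Lemma \ref{positivity} applies on $(\Omega,H_1,Q)$ to $Z=2\pm\Delta n/\delta$. Hence
\[
|\E[\Delta n\,k^2]|\le2\delta\|k\|^2,\qquad k\in\K(G)\cap L^2(H_1),
\]
first for bounded $k$ and then by density. By polarization, the projection of $\Delta n\,\Delta g$ onto $\K(G)\cap L^2(H_1)$ has norm at most $2\delta\|\Delta g\|$. Symmetrically, its projection onto $\N(G)\cap L^2(H_1)$ has norm at most $2\delta\|\Delta n\|$. Its conditional expectation given $G$ is zero. So (D1) gives
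\begin{equation}\label{onestep}
\|\Delta g\,\Delta n\|^2\le4\delta^2\bigl(\|\Delta g\|^2+\|\Delta n\|^2\bigr).
\end{equation}

Repeat the construction with $H_1$ in place of $G$, and so on. We get dates $H_1\subset H_2\subset\dots\subset G'$. The bounded martingale $\zeta_{H_j}$ converges, so almost surely its increments are eventually smaller than $\delta$. By \eqref{exit}, its limit is $\zeta_{G'}$. The sum of \eqref{onestep} over all steps is at most $4\delta^2(\|g\|^2+\|n\|^2)$, which is below $\varepsilon/2$ for small $\delta$. Finally, replace $H_J$ by $G'$. For large $J$ the last step contributes less than $\varepsilon/2$, by bounded convergence.
\end{proof}

\section{Final solution}\label{sec:final}

\begin{theorem}\label{main}
Let $L^2(P)$ be separable. Let $M\subset L^2(P)$ be a closed subspace which contains a strictly positive payoff and is priced by a strictly positive element of $L^2(P)$. Then the market is monotone if and only if it has a dynamic model which is complete at jumps. The martingales $S^i$ can be taken bounded.
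\end{theorem}

\begin{proof}
One implication is Theorem \ref{verification}. Suppose that the market is monotone. Choose sequences of bounded variables $(g^i)$ dense in $\K$ and $(n^i)$ dense in $\N$. We apply Lemma \ref{refine} repeatedly, each time to every step of the chain already built. This gives finite chains of dates $\mathcal{C}_1\subset\mathcal{C}_2\subset\dots$, each running from the trivial $\sigma$-field to $\F$, such that
\begin{equation}\label{small}
\E\sum_{\mathcal{C}_m}(\Delta g^i\,\Delta n^j)^2\le\frac1m,\qquad i,j\le m .
\end{equation}
Here the sum runs over the steps of $\mathcal{C}_m$, and $\Delta$ is the increment of the conditional expectation over a step.

\emph{The model.} Let $\mathcal{C}=\bigcup_m\mathcal{C}_m$. With $\vartheta$ from (D5), define
\[
\F_t=\bigcap_{u>t}\ \bigvee\{H\in\mathcal{C}:\vartheta(H)\le u\},\qquad 0\le t\le T .
\]
This filtration is right-continuous, and by (D2) it consists of dates. We have $\vartheta(\F_t)\le t$, so $\F_{\vartheta(H)}=H$ for $H\in\mathcal{C}$. In particular $\F_0$ is trivial and $\F_T=\F$. Put $S^i_t=\E[g^i|\F_t]$. If $s\le t$ and $a$ is bounded and $\F_s$-measurable, then
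\[
a(S^i_t-S^i_s)=a(g^i-S^i_s)-a(g^i-S^i_t)\in\K .
\]
Also $g^i=S^i_T-S^i_0$. Hence $\G(S)=\K$, and we have a dynamic model.

\emph{The jumps.} For $s\in(0,T]$ let $u_m<s\le v_m$ be consecutive points of $\vartheta(\mathcal{C}_m)$, and let $u_m\uparrow u$ and $v_m\downarrow v$. Let $\zeta$ be one of the martingales $g^i_t$, $n^j_t$. We claim that almost surely
\begin{equation}\label{jump}
\zeta_{v_m}-\zeta_{u_m}\to\zeta_s-\zeta_{s-}\qquad\text{at every jump time $s$ of $\zeta$.}
\end{equation}
If $u=v$, this holds because the paths are c\`adl\`ag. Otherwise $(u,v)$ is one of the countably many components of the complement in $[0,T]$ of the closure of $\vartheta(\mathcal{C})$. Then $u_m$ is the largest point of $\vartheta(\mathcal{C}_m)$ in $[0,u]$, and $\F_t=\bigvee_m\F_{u_m}$ for $t\in[u,v)$. So almost surely $\zeta$ equals $\lim_m\zeta_{u_m}$ on all of $[u,v)$. It does not jump in $(u,v)$, and it does not jump at $u$ if $u_m<u$ for all $m$. Hence $s=v$, and \eqref{jump} follows.

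By \eqref{jump},
\[
\sup_s\,(g^i_s-g^i_{s-})^2(n^j_s-n^j_{s-})^2\le\liminf_{m\to\infty}\sum_{\mathcal{C}_m}(\Delta g^i\,\Delta n^j)^2 .
\]
The right hand side vanishes almost surely, by \eqref{small} and Fatou's lemma. So $g^i$ and $n^j$ have no common jump. Doob's inequality extends this to all $g\in\K$ and $n\in\N$.
\end{proof}

\begin{remark}
A market may come with a model which is not the one provided by the theorem. Take three equally likely states, $\xi=1$, and $M$ spanned by $1$ and $g=(1,-1,0)$. Then $\N$ is spanned by $n=(1,1,-2)$, and in the one period model $g$ and $n$ jump together. The model which is complete at jumps first reveals whether the third state occurs, and then reveals the rest.
\end{remark}

Theorem \ref{main} and Lemma \ref{game} give at once the following.

\begin{corollary}\label{cor:game}
The game has a saddle point for every belief and all $x,y>0$ if and only if $1\in M$ and the market has a dynamic model which is complete at jumps.
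\end{corollary}

The next corollary shows that certain stochastic integrals do not depend on the model. Its second part is a purely static statement.

\begin{corollary}\label{cor:Lq}
Let the market be monotone.
\begin{enumerate}
\item[(i)] Let $g\in\K$ and $n\in\N$ be bounded. In every dynamic model which is complete at jumps, $\int_0^Tn_{t-}\,dg_t$ and $\int_0^Tg_{t-}\,dn_t$ are the orthogonal projections of $gn$ onto $\K$ and $\N$.
\item[(ii)] Let $h\in L^2(P)$, and let $X$ be its orthogonal projection onto $M$ in $L^2(P)$. Then for $1<q<\infty$ and $q^*=\max\{q,q/(q-1)\}$,
\[
\|X/R\|_{L^q(Q)}\le\frac{q^*}{2}\,\|h/R\|_{L^q(Q)} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Take a model which is complete at jumps. For $g\in\K$ and $n\in\N$, the covariation $[g,n]$ is a continuous local martingale of finite variation, so it vanishes. Integration by parts gives (i).

For (ii), write $h/R=x+g+n$ as in \eqref{KN}, so that $X/R=x+g$. The martingales $x+g_t+n_t$ and $x+g_t-n_t$ have the same initial value and the same quadratic variation. For any two such martingales, the inequality of Burkholder \cite{Bur}, in the continuous time form of Wang \cite{Wan}, bounds the $L^q$ norm of one terminal value by $q^*-1$ times that of the other. Since $x+g$ is the average of the two terminal values, (ii) follows.
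\end{proof}

We turn to uniqueness. Consider a dynamic model and stopping times $\sigma\le\tau\le T$ with $P(\sigma<\tau)>0$. We say that the market is \emph{frozen} on $[\sigma,\tau]$ if all $g\in\K$ are constant on this interval, and \emph{complete} on $[\sigma,\tau]$ if all $n\in\N$ are.

\begin{theorem}\label{unique}
Suppose that the market has a dynamic model whose filtration $(\F_t)$ is generated by a finite dimensional $P$-Brownian motion. The following are equivalent.
\begin{enumerate}
\item[(a)] There is no stochastic interval on which the market is frozen or complete.
\item[(b)] Every trading date equals $\F_\tau$ for some stopping time $\tau$.
\item[(c)] The filtration of every dynamic model of the market is $(\F_{\tau_t})$ for some increasing family of stopping times $(\tau_t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
All $Q$-martingales of $(\F_t)$ are continuous. So the model is complete at jumps and the market is monotone.

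(b)$\Leftrightarrow$(c). Every $\sigma$-field of a dynamic model is a date, by stability of $\G(S)$. Conversely, a date $H$ occurs in the model whose filtration is trivial on $[0,T/2)$, equals $H$ on $[T/2,T)$ and equals $\F$ at $T$. Finally, $\F_\sigma\subset\F_\tau$ implies $\sigma\le\tau$, because the Brownian motion $W$ then satisfies $W_\sigma=W_{\sigma\wedge\tau}$.

(a)$\Rightarrow$(b). Let $(g^i)$ and $(n^i)$ be dense in $\K$ and $\N$. For rational $s<T$, apply (a) to $\sigma=s$ and to the first time after $s$ at which some $g^i$, respectively some $n^i$, moves. It follows that almost surely, on every time interval, some $g^i$ and some $n^j$ are not constant.

Let $H$ be a date. Call a predictable set $\Gamma$ \emph{$\N$-late} if $\int\one_\Gamma\,dn\in\N(H)$ for all $n\in\N$. Define \emph{$\K$-late} sets in the same way. Both classes are closed under predictable subsets and countable unions. We make two observations, each valid also with $\K$ and $\N$ interchanged.

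First, the set $\{k_t\ne0\}$ is $\N$-late for $k\in\K(H)$. Indeed, let $k$ and $n\in\N$ be bounded. By (D1), $kn\in\K(H)\oplus\N(H)$. So Corollary \ref{cor:Lq}(i) gives $\int k_t\,dn_t\in\N(H)$, and by density this holds for all $n\in\N$. Now replace $n$ by $\int k_t^{-1}\one_{\{|k_t|>\varepsilon\}}\,dn_t$ and let $\varepsilon\to0$. For a general $k$, approximate by bounded elements of $\K(H)$, uniformly in $t$ almost surely, and take the union of the corresponding sets.

Second, let $\Gamma$ be $\N$-late, with sections open in $[0,T]$, and let $\sigma$ be its first entrance time, capped at $T$. Then $(\sigma,T]$ is $\K$-late. Indeed, for rational $s$ the variable $m^{i,s}=\int_0^s\one_\Gamma\,dn^i$ belongs to $\N(H)$. If $t>\sigma$, then $\Gamma$ contains an interval before $t$, and some $n^i$ moves on it. So $m^{i,s}_t\neq0$ for some $i$ and some rational $s<t$. Thus $(\sigma,T]$ is covered by the sets $\{m^{i,s}_t\ne0\}$, which are $\K$-late by the first observation.

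For $k\in\K(H)\cup\N(H)$ put $\tau^k=\inf\{t:k_t\neq0\}\wedge T$. We use the first observation once and the second twice. They show that $(\tau^k,T]$ is both $\K$-late and $\N$-late. Let $\tau$ be the infimum of $\tau^k$ over a countable dense subset of $\K(H)\cup\N(H)$. Then $(\tau,T]$ is late in both senses, so $\K(\F_\tau)\subset\K(H)$ and $\N(\F_\tau)\subset\N(H)$. The opposite inclusions hold because $k_\tau=0$ for all $k$ in the dense subset, by continuity. By (D1), $H=\F_\tau$.

(b)$\Rightarrow$(a). Suppose that the market is frozen or complete on $[\sigma,\tau]$. Every $\sigma$-field $H$ between $\F_\sigma$ and $\F_\tau$ is then a date. Indeed, in the first case $g-g_H=g-g_\tau$ for all $g\in\K$, and in the second case the same holds for $\N$. Choose $C\in\F_\tau\setminus\F_\sigma$, and let $H$ be generated by $\F_\sigma$ and $C$. Suppose that $H=\F_\nu$ for a stopping time $\nu$.

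Put $U_t=Q(C|\F_t)$. The event $A=\{0<U_\sigma<1\}$ is not null. On $A$, let $\nu'$ be the first time after $\sigma$ at which $U$ reaches $U_\sigma/2$ or $(1+U_\sigma)/2$. Since $U=\one_C$ from time $\nu$ on, we have $\nu'\le\nu$ on $A$. Hence $A'=A\cap\{U_{\nu'}>U_\sigma\}$ belongs to $H$. On $A$, both exits have positive probability given $\F_\sigma$, and after each of them both $C$ and its complement remain possible. So $0<Q(A'|H)<1$ on $A$, a contradiction.
\end{proof}

\section{Example - Vasicek model}

We add a second Brownian motion to the example of \cite{TZ}. Let $W^1$ and $W^2$ be independent Brownian motions, let $\sigma(t)>0$ be continuous, and let $\alpha>0$, $\bar\sigma\neq0$, $\lambda,\bar\theta\in\mathbb{R}$, $\rho\in(-1,1]$ and $\bar\rho=\sqrt{1-\rho^2}$. The short rate and the wealth of an investor who holds the amount $\pi_t$ in the risky asset satisfy
\begin{align*}
dr_t&=(\bar\theta-\alpha r_t)\,dt+\bar\sigma(\rho\,dW^1_t+\bar\rho\,dW^2_t),\\
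dX^\pi_t&=(r_tX^\pi_t+\pi_t\sigma(t)\lambda)\,dt+\pi_t\sigma(t)\,dW^1_t .
\end{align*}
The filtration is generated by $W^1$ if $\rho=1$, and by $(W^1,W^2)$ otherwise. We take $\F=\F_T$. Put
\[
b(t)=\frac{1-e^{-\alpha(T-t)}}{\alpha},\qquad u(t)=-\lambda-2\bar\sigma\rho\,b(t).
\]
Let $\hat X$ be the wealth process with $\hat X_0=1$ and $\pi_t\sigma(t)=u(t)\hat X_t$. Then for a constant $c>0$,
\[
\hat X_T=c\,\exp\Bigl\{-\int_0^T(\lambda+\bar\sigma\rho\,b)\,dW^1+\int_0^T\bar\sigma\bar\rho\,b\,dW^2\Bigr\}.
\]
Let $Q$ have density proportional to $\hat X_T^2$. By the Girsanov theorem,
\[
d\hat W^1=dW^1+2(\lambda+\bar\sigma\rho\,b)\,dt,\qquad d\hat W^2=dW^2-2\bar\sigma\bar\rho\,b\,dt
\]
define $Q$-Brownian motions, and the It\^o formula gives
\[
d\bigl(X^\pi_t/\hat X_t\bigr)=\hat X_t^{-1}\bigl(\pi_t\sigma(t)-u(t)X^\pi_t\bigr)\,d\hat W^1_t .
\]
Call $\pi$ admissible if $X^\pi/\hat X$ is a square integrable $Q$-martingale. Holding the bank account is admissible. The terminal wealths form a market with
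\[
R=\hat X_T,\qquad \xi=R/\E^PR^2,\qquad M_x=R\,\bigl(x+\G(\hat W^1)\bigr).
\]
It is monotone by Theorem \ref{verification}.

If $\rho=1$, we are in the setting of \cite{TZ} and $M=L^2(P)$. For $P'=P$, formula \eqref{saddle} gives the value
\[
-\frac{x}{p(1)}-y\exp\Bigl\{\int_0^T(\lambda+\bar\sigma b(t))^2\,dt\Bigr\},
\]
in agreement with the solution found there. Here $\N=\{0\}$, so every $\sigma$-field is a trading date. The payoffs say nothing about the order in which information arrives.

If $|\rho|<1$, then $\N=\G(\hat W^2)$. The variable $1/R$ is correlated under $Q$ with $\int_0^Tb\,d\hat W^2$, so $1\notin M$ and the condition of Corollary \ref{cor:game} fails. We do not solve the game in this case. The market is nowhere frozen and nowhere complete, so Theorem \ref{unique} applies. Its trading dates, which are defined from the terminal payoffs and their prices alone, are exactly the $\sigma$-fields $\F_\tau$ of $(W^1,W^2)$. The filtration of every dynamic model of this market is therefore a time change of the original one.

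\begin{thebibliography}{99}

\bibitem{And} T. And\^o, \emph{Contractive projections in $L_p$ spaces}, Pacific J. Math. 17 (1966), 391--405.

\bibitem{BG} N. B\"auerle, S. Grether, \emph{Complete markets do not allow free cash flow streams}, Math. Methods Oper. Res. 81 (2015), 137--146.

\bibitem{Bry} T. Brylawski, \emph{A combinatorial model for series-parallel networks}, Trans. Amer. Math. Soc. 154 (1971), 1--22.

\bibitem{Bur} D. L. Burkholder, \emph{Boundary value problems and sharp inequalities for martingale transforms}, Ann. Probab. 12 (1984), 647--702.

\bibitem{Cer} A. \v{C}ern\'y, \emph{Semimartingale theory of monotone mean-variance portfolio allocation}, Math. Finance 30 (2020), 1168--1178.

\bibitem{CRS} A. \v{C}ern\'y, J. Ruf, M. Schweizer, \emph{Dynamically optimal portfolios for monotone mean-variance preferences}, arXiv:2503.08272.

\bibitem{CR} G. Chamberlain, M. Rothschild, \emph{Arbitrage, factor structure, and mean-variance analysis on large asset markets}, Econometrica 51 (1983), 1281--1304.

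\bibitem{DS} F. Delbaen, W. Schachermayer, \emph{The variance-optimal martingale measure for continuous processes}, Bernoulli 2 (1996), 81--105.

\bibitem{DO} L. E. Dor, E. Odell, \emph{Monotone bases in $L_p$}, Pacific J. Math. 60 (1975), 51--61.

\bibitem{Dou} R. G. Douglas, \emph{Contractive projections on an $L_1$ space}, Pacific J. Math. 15 (1965), 443--462.

\bibitem{Duf} R. J. Duffin, \emph{Topology of series-parallel networks}, J. Math. Anal. Appl. 10 (1965), 303--318.

\bibitem{EKQ} N. El Karoui, M.-C. Quenez, \emph{Dynamic programming and pricing of contingent claims in an incomplete market}, SIAM J. Control Optim. 33 (1995), 29--66.

\bibitem{GLP} C. Gouri\'eroux, J.-P. Laurent, H. Pham, \emph{Mean-variance hedging and num\'eraire}, Math. Finance 8 (1998), 179--200.

\bibitem{HN} M. Hanke, M. Neumann, \emph{The geometry of the set of scaled projections}, Linear Algebra Appl. 190 (1993), 137--148.

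\bibitem{HR} L. P. Hansen, S. F. Richard, \emph{The role of conditioning information in deducing testable restrictions implied by dynamic asset pricing models}, Econometrica 55 (1987), 587--613.

\bibitem{HSX} Y. Hu, X. Shi, Z. Q. Xu, \emph{Constrained monotone mean-variance problem with random coefficients}, SIAM J. Financial Math. 14 (2023), 838--854.

\bibitem{KW} H. Kunita, S. Watanabe, \emph{On square integrable martingales}, Nagoya Math. J. 30 (1967), 209--245.

\bibitem{LLP} Y. Li, Z. Liang, S. Pang, \emph{Monotone mean-variance portfolio selection in semimartingale markets: martingale method}, arXiv:2403.06190.

\bibitem{MMRT} F. Maccheroni, M. Marinacci, A. Rustichini, M. Taboga, \emph{Portfolio selection with monotone mean-variance preferences}, Math. Finance 19 (2009), 487--521.

\bibitem{Mar} H. Markowitz, \emph{Portfolio selection}, J. Finance 7 (1952), 77--91.

\bibitem{SL} M. S. Strub, D. Li, \emph{A note on monotone mean-variance preferences for continuous processes}, Oper. Res. Lett. 48 (2020), 397--400.

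\bibitem{TZ} J. Trybu{\l}a, D. Zawisza, \emph{Continuous time portfolio choice under monotone preferences with quadratic penalty - stochastic interest rate case}, arXiv:1404.5408.

\bibitem{TZ2} J. Trybu{\l}a, D. Zawisza, \emph{Continuous-time portfolio choice under monotone mean-variance preferences - stochastic factor case}, Math. Oper. Res. 44 (2019), 966--987.

\bibitem{Wan} G. Wang, \emph{Differential subordination and strong differential subordination for continuous-time martingales and related sharp inequalities}, Ann. Probab. 23 (1995), 522--551.

\bibitem{Zas} T. Zaslavsky, \emph{Facing up to arrangements: face-count formulas for partitions of space by hyperplanes}, Mem. Amer. Math. Soc. 154 (1975).

\end{thebibliography}

\end{document}
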